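# When are Gaussian draws conservative? Design-free size bounds for projected residual tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A projected residual test for a linear mixed model compares residuals of fixed length with Gaussian draws, whose length is random. The difference is known to vanish as the residual rank $r$ grows, provided the simulated paths do not degenerate. We ask in which direction the test errs, with no condition on the design. We assume Gaussian errors and first use the exact Gaussian reference law, which corresponds to infinitely many draws. The Kolmogorov–Smirnov, Cramér–von Mises and minimum-$p$ tests are then conservative at all levels up to 7% once $r$ exceeds an absolute constant. At levels below a second absolute constant they are conservative for every $r$. Neither constant is explicit. Above 8.33% they can be anticonservative for arbitrarily large $r$. For fixed $\alpha<1/2$, the largest size over all convex acceptance regions is $\alpha+c(\alpha)/r+o(1/r)$, with an explicit coefficient that changes sign at 4.16%. For $\alpha\ge1/2$ the largest size is one. The main tool is a version of Ehrhard's inequality for semiconvex functions.

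## 1 Introduction

An analyst who checks a mixed model with a cumulative residual plot needs to know whether a small $p$-value can be trusted in the design at hand. Peterlin (2026a) projects the response off all fixed and random design columns and scales the result to squared length $r$, the residual rank. The path of these residuals is compared with paths built from projected standard normal vectors, called *Gaussian draws*. Under Gaussian errors, the observed and simulated vectors differ in law only through the length of the draw.

Proposition 7 of that paper bounds the bounded-Lipschitz distance between the two path laws by a multiple of $r^{-1/2}$. It obtains the nominal level in the limit when the variance of the simulated paths stays away from zero. Simulations suggest more. At the 5% level, Gaussian draws rejected 3.4–3.7% of null samples with $r=50$ (Peterlin 2026a) and 0.5% with $r=6$ (Peterlin 2026b). The second paper attributes this to the random length and develops an exact rotation test. Are Gaussian draws conservative in every design?

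The tests have convex acceptance regions, so the question is whether a convex set of large Gaussian measure has still larger measure on the sphere of radius $\sqrt r$. The comparisons known to us do not decide this. The total variation bound of Diaconis and Freedman (1987) has order $k/r$ for sets that depend on $k$ coordinates, and it gives no sign. The comparison for symmetric convex bodies in Klartag and Vershynin (2007) dilates the body by a constant factor. Fogarty (2026) obtains conservative tests at levels below one half from a comparison of two Gaussian laws, whereas one of our laws is spherical.

The answer depends on the level.

1. *Small levels* (Theorem 1). Below an absolute level, every convex test is conservative in every dimension. Symmetric convex tests are conservative up to 7% in all sufficiently large dimensions.
2. *The worst case* (Theorem 2). For each level below one half we find the largest size of a convex test up to $o(1/r)$. For symmetric tests we bound it from both sides.
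3. *Semiconvex functions* (Proposition 3). Both theorems rest on a dimension-free extension of the concavity theorem of Ehrhard (1983).
4. *Residual tests* (Corollary 4). Below one half, the level is controlled asymptotically without a nondegeneracy condition. Two simple designs show the limits of these conclusions.

The appendices contain the proofs.

## 2 Model, processes and tests

### 2.1 The projected processes

Let $\mathbf y=\mathbf X\beta+\mathbf Z\mathbf b+\boldsymbol\epsilon\in\mathbb R^n$, where $\mathbf X$ has full column rank and $\boldsymbol\epsilon\sim N(0,\sigma^2I)$ is independent of $\mathbf b$. The law of $\mathbf b$ is arbitrary. Let $\mathbf R$ be the orthogonal projection off the columns of $[\mathbf X,\mathbf Z]$, of rank $r\ge1$. The *primary marks* are $e_0=\sqrt r\,\mathbf{Ry}/\|\mathbf{Ry}\|$. The Gaussian draws $e_1,\dots,e_B$ are independent $N(0,\mathbf R)$ vectors, independent of the data.

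A vector of marks $e$ gives the path $t\mapsto n^{-1/2}\mathbf w(t)^{\mathsf T}e$. The $i$th entry of $\mathbf w(t)$ is the indicator that the $i$th fitted ordering value is at most $t$, or a smoothed version of it. The Kolmogorov–Smirnov (KS) statistic is the largest absolute value of the path at the fitted ordering values. The root Cramér–von Mises (CvM) statistic is its root mean square there. A *column* is a choice of ordering, smoothing scale and statistic.

Let $\mathcal H$ be generated by $(I-\mathbf R)\mathbf y$ and $\|\mathbf{Ry}\|$. We assume that orderings and scales are $\mathcal H$-measurable. This covers maximum likelihood and restricted maximum likelihood fits, with or without predicted random effects in the ordering. Given $\mathcal H$, the vector $e_0$ is uniform on the sphere of radius $\sqrt r$ in the range of $\mathbf R$ (Peterlin 2026a, Proposition 7). We condition on $\mathcal H$ and identify this range with $\mathbb R^r$.

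The statistics $T_1,\dots,T_J$ of the columns are now fixed seminorms. We discard those that vanish identically, and do not reject if none remains. The minimum-$p$ rule of Westfall and Young (1993) uses

$$
\hat m_b=\min_c\frac{\#\{b':T_c(e_{b'})\ge T_c(e_b)\}}{B+1},\qquad
\hat p_{\min}=\frac{\#\{b:\hat m_b\le\hat m_0\}}{B+1},
$$

with $b,b'\in\{0,\dots,B\}$. For one column this is the usual Monte Carlo $p$-value.

### 2.2 Tests as convex sets

Let $\gamma_r$ be the standard Gaussian measure on $\mathbb R^r$, and $\mu_r$ the uniform probability on the sphere of radius $\sqrt r$. Replacing the draws by their law gives

$$
m(e)=\min_c\gamma_r\{T_c\ge T_c(e)\},\qquad
\Gamma(x)=\gamma_r\{m\le x\},\qquad p_\infty=\Gamma(m(e_0)).
$$

Under $\gamma_r$, the variable $m$ is a minimum of at most $J$ uniform variables, so $\Gamma$ is $J$-Lipschitz. Hence, for $0<\alpha<1$, there are thresholds $t_c>0$ such that

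$$
p_\infty>\alpha\iff e_0\in K=\bigcap_c\{T_c<t_c\},\qquad \gamma_r(K)=1-\alpha. \tag{1}
$$

This set is open, convex and symmetric, meaning $K=-K$.

For any open convex $K\subset\mathbb R^r$, define its *nominal level* and its *size* by

$$
\alpha(K)=1-\gamma_r(K),\qquad a(K)=1-\mu_r(K).
$$

Adding boundary points preserves the first quantity and cannot increase the second. Let $\mathcal K_1$ be the class of open convex sets and $\mathcal K_2$ the subclass of symmetric ones. The larger class includes one-sided tests, such as one based on the maximum of a path.

## 3 The size of a convex test

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. For $0<\alpha<1/2$ and $i=1,2$ put

$$
\Lambda(\alpha)=\frac{z_\alpha}{\phi(z_\alpha)},\qquad D_i(\alpha)=i\,z_{\alpha/i}\,\phi(z_{\alpha/i}).
$$

The product $\Lambda D_i$ equals $z\bar\Phi(z)/\phi(z)$ at $z_\alpha$ times $z\phi(z)/\bar\Phi(z)$ at $z_{\alpha/i}$. Both factors increase with $z$, so $\Lambda D_i$ decreases from infinity to zero. Let $\alpha_i$ solve $\Lambda D_i=3$. Then

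$$
\alpha_1=\bar\Phi(\sqrt3)\approx0.0416,\qquad \alpha_2\approx0.0733 .
$$

### 3.1 Conservative levels and the worst case

**Theorem 1 (Conservative levels).**

(i) *Let $i\in\{1,2\}$ and $0<\bar\alpha<\alpha_i$. There is an $r_0$, depending only on $i$ and $\bar\alpha$, such that $a(K)<\alpha(K)$ for every $r\ge r_0$ and every $K\in\mathcal K_i$ in $\mathbb R^r$ with $0<\alpha(K)\le\bar\alpha$.*

(ii) *There is an absolute constant $\alpha_0>0$ such that, for every $r\ge1$ and every $K\in\mathcal K_1$ in $\mathbb R^r$,*

$$
\gamma_r(K)\ge1-\alpha_0\quad\Longrightarrow\quad\mu_r(K)\ge\gamma_r(K).
$$

Let $A_{i,r}(\alpha)$ be the supremum of $a(K)$ over the sets $K\in\mathcal K_i$ in $\mathbb R^r$ of nominal level $\alpha$.

**Theorem 2 (Worst-case size).** *Fix $0<\alpha<1/2$, put $z=z_\alpha$, and let $r\to\infty$.*

(i) *We have $A_{1,r}(\alpha)=\alpha+c(\alpha)/r+o(1/r)$, where*

$$
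c(\alpha)=\begin{cases}z\phi(z)(3-z^2)/4,&z^2\ge3/2,\\[2pt] 9\phi(z)/(16z),&z^2<3/2.\end{cases}
$$

(ii) *For symmetric sets,*

$$
\tfrac14D_2(\alpha)(3-z_{\alpha/2}^2)+o(1)\le r\{A_{2,r}(\alpha)-\alpha\}\le\tfrac14\max_{D\ge D_2(\alpha)}D\{3-\Lambda(\alpha)D\}+o(1).
$$

*For $1/2\le\alpha<1$, both suprema equal one for every $r$.*

Since $c(\alpha)>0$ for $\alpha>\alpha_1$, the threshold $\alpha_1$ in Theorem 1 is sharp. For symmetric sets the best threshold lies between $\alpha_2$ and $2\bar\Phi(\sqrt3)\approx0.0833$. The latter level also occurs in the work of Bakirov and Székely (2006) on the $t$-test under Gaussian scale mixtures. The bounds settle the sign at the three customary levels.

**Table 1.** Coefficient of $1/r$ in the worst-case size, rounded from Theorem 2.

| Nominal level | All convex sets | Symmetric, lower bound | Symmetric, upper bound |
|---|---|---|---|
| 1% | −0.037 | −0.068 | −0.065 |
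| 5% | 0.012 | −0.048 | −0.037 |
| 10% | 0.076 | 0.025 | 0.044 |

**Where the sign comes from.** Suppose $K=K_0\times\mathbb R^{r-k}$ with $K_0\subset\mathbb R^k$ fixed, and let $G(t)=\gamma_k(tK_0)$. A direct expansion, given in Appendix B.2, yields

$$
a(K)-\alpha(K)=\frac{G''(1)+3G'(1)}{4r}+o(1/r). \tag{2}
$$

Ehrhard's theorem says that $\Phi^{-1}\circ G$ is concave, so $G''(1)\le-\Lambda G'(1)^2$. The leading term is therefore negative when $\Lambda G'(1)>3$.

The difficulty is that (2) is not uniform in the set. Under $\mu_r$, the law of a seminorm can have atoms, and its normal quantile transform need not be concave. Nor does Ehrhard's theorem apply to a standardised statistic. For a standard normal vector $\xi$, the event $T(\sqrt r\,\xi/\|\xi\|)<1$ is a sublevel set of $T(\xi)-\|\xi\|/\sqrt r$, which is not convex. Near the sphere, however, the Hessian of this function is bounded below by a constant times $-1/r$.

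### 3.2 Ehrhard's inequality for semiconvex functions

Call $f$ *$\varepsilon$-semiconvex* if $f(x)+\varepsilon\|x\|^2/2$ is convex. The direct analogue of Ehrhard's theorem fails for such functions, by an example of van Handel (Gozlan et al. 2017, Section 4). We show that it is restored asymptotically when the value of $f$ is smoothed on the scale $\sqrt\varepsilon$.

It is convenient to alter the far lower tail of $\Phi$. For $M\ge1$, choose a smooth, convex, nondecreasing $\psi\ge-2M$ with $\psi(w)=w$ for $w\ge-M$. Define $F$ by $F''=-\psi F'$ and $F=\Phi$ on $[-M,\infty)$. Then $F$ is strictly increasing, and $F'(w)\le\phi(M)e^{M(w+M)}$ for $w\le-M$. Consequently

$$
\sup|F-\Phi|\le e^{-M^2/2}. \tag{3}
$$

**Proposition 3 (Concavity after smoothing).** *Let $f:\mathbb R^k\to\mathbb R$ be Lipschitz and $\varepsilon$-semiconvex, with $\varepsilon>0$, and let $\eta\ge8M\varepsilon$. For $\xi\sim\gamma_k$ put*

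$$
P(t)=\mathrm E\,F\Big(\frac{t-f(\xi)}\eta\Big),\qquad w=F^{-1}\circ P .
$$

(a) *For every $t$, $\;w''(t)\le\varepsilon\eta^{-2}w'(t)$.*

(b) *Let $k,f,\varepsilon,\eta,M,t$ vary along a sequence with $M\to\infty$, $\eta\to0$ and $\varepsilon=O(\eta^2)$. If $P(t)\to p\in(0,1)$ and $P'(t)=O(1)$, then $\limsup w''(t)\le0$.*

Neither conclusion depends on the dimension or the Lipschitz constant. In our application $\varepsilon/\eta^2$ is a constant. Part (a) suffices when the level tends to zero, and part (b) gives the exact coefficient at a fixed level.

## 4 Consequences for the residual tests

**Corollary 4 (Gaussian draws in any design).** *In the Gaussian error model of Section 2, the following hold uniformly over designs, random-effect laws, orderings and scales.*

(i) *There are absolute constants $r_0$ and $\alpha_0>0$ such that $\Pr(p_\infty\le\alpha\mid\mathcal H)\le\alpha$ whenever $r\ge r_0$ and $\alpha\le0.07$, and for every $r$ when $\alpha\le\alpha_0$. The number of columns is arbitrary.*

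(ii) *For $0<\alpha<1/2$, $\;\Pr(p_\infty\le\alpha\mid\mathcal H)\le\alpha+C_\alpha/r$, where $C_\alpha$ depends only on $\alpha$.*

(iii) *Fix $0<\alpha<1/2$ and let $r\to\infty$. If $J$ is fixed and $B\to\infty$, then $\limsup\Pr(\hat p_{\min}\le\alpha)\le\alpha$. For one column and fixed $B$, with $k=\lfloor\alpha(B+1)\rfloor$,*

$$
\limsup\Pr(\hat p_{\min}\le\alpha)\le\frac k{B+1}+\Pr\{\mathrm{Bin}(B,1/2)<k\}.
$$

For $B=999$ and $\alpha=0.05$ the last term is below $e^{-400}$.

### 4.1 Two designs that delimit the result

Both designs have $m\ge2$ subjects with random intercepts, and a fixed intercept and slope in a covariate $x$. We use the fixed-prediction ordering, indicator weights and root CvM. The statements hold whenever the fitted slope is nonzero.

**Three common visits.** Observe each subject at $x=-1,0,1$, so that $r=2m-1$. Every projected weight vector is a multiple of the repeated pattern $(1,-2,1)$, and the acceptance region is a symmetric slab. Its size attains the lower bound in Theorem 2(ii). At the 10% level the size is about $0.1+0.025/r$. Thus Corollary 4(i) fails at that level even in a balanced design.

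**Separated pairs.** Observe subject $j$ at $x=2j-1$ and $2j$, so that $r=m-1$. The two marks of a subject sum to zero, and the path returns to zero after each subject. Root CvM therefore equals $\|e\|/(\sqrt2\,n)$, and

$$
p_\infty=\Pr(\chi^2_r\ge r).
$$

This constant tends to $1/2$ from below. The test always rejects at levels $\alpha\ge1/2$. At a fixed smaller level it never rejects once $r$ is large. Some nondegeneracy condition is thus needed for the size to converge to $\alpha$, although none is needed for the upper bound.

## 5 Discussion

The conservativeness seen in simulations of Gaussian draws has a geometric explanation. For large residual rank it holds at the 1% and 5% levels in every design, however many orderings and scales enter the minimum-$p$ rule. It need not hold at 10%, or for one-sided tests at 5%, but the excess is then at most of order $1/r$.

Only convexity and the uniform direction of the residual were used. The theorems therefore also cover the ordinary Gaussian linear model, whenever a convex residual statistic is referred to its exact known-variance law with the residual mean square plugged in. Maximum-residual and quadratic score statistics are examples.

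Two questions remain open. Our proof is by contradiction and gives no usable value of $r_0$ or $\alpha_0$. In particular, we have not proved validity at 5% for the small ranks in the simulations cited above. We also have not closed the gap between 7.33% and 8.33%. We conjecture that symmetric convex tests are conservative up to $2\bar\Phi(\sqrt3)$ for every $r$.

## Appendix A. Proof of Proposition 3

We use two classical results. Marginals of log-concave functions are log-concave (Prékopa 1973). If a probability $\nu$ has a smooth density $e^{-H}$ with $\nabla^2H\succ0$, then $\operatorname{var}_\nu g\le\mathrm E_\nu[\nabla g^{\mathsf T}(\nabla^2H)^{-1}\nabla g]$ (Brascamp and Lieb 1976).

The nonlinear heat equation below comes from Borell's (2003) proof of Ehrhard's inequality. Its treatment by stochastic control is modelled on van Handel (2018). Transforms other than $\Phi^{-1}$ whose concavity is preserved by heat flow are studied by Ishige, Salani and Takatsu (2024).

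For $0\le s\le1$ put

$$
U(s,x,t)=\mathrm E\,F\Big(\frac{t-f(x+\sqrt s\,\xi)}\eta\Big),\qquad u=F^{-1}(U).
$$

Subscripts $s,t$ on functions denote derivatives, and $\nabla,\Delta$ act on $x$. The function $F'\circ F^{-1}$ is concave, because its derivative is $-\psi\circ F^{-1}$. Jensen's inequality gives $\eta U_t\le F'(u)$, that is,

$$
0<u_t\le1/\eta. \tag{A1}
$$

Fix $t$, and let $\mathrm E_s$ denote expectation of a function evaluated at $(s,x,t)$ with $x\sim N(0,(1-s)I)$. Thus $\mathrm E_sU=P$ and $\mathrm E_sU_t=P'$. Write $\tilde P=P-F(-\infty)$. We shall prove

$$
F'(w)w''\le\varepsilon\int_0^1\mathrm E_s[U_tu_t^2]\,ds, \tag{A2}
$$

$$
\mathrm E_s[U_t^2]\le\frac8s\Big(\frac{P'^2}{\tilde P}+|P''|\Big),\qquad0<s<1. \tag{A3}
$$

It suffices to treat bounded smooth $f$ with bounded derivatives. Indeed, if $f$ is $L$-Lipschitz, mollify it at scale $1/l$, compose with $l\tanh(\cdot/l)$, and multiply by $\varepsilon/(\varepsilon+L^2/l)$. The resulting functions have the required regularity, are $\varepsilon$-semiconvex, and converge pointwise to $f$ as $l\to\infty$. Since $F,F',F''$ are bounded, (A1) and dominated convergence carry both inequalities to the limit.

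**Proof of (A2).** The heat equation for $U$ reads

$$
u_s=\tfrac12\Delta u-\tfrac12\psi\|\nabla u\|^2,
$$

where $\psi$ and its derivatives are evaluated at $u$. Define

$$
\mathcal Lg=g_s-\tfrac12\Delta g+\psi\,\nabla u\cdot\nabla g+\tfrac12\psi'\|\nabla u\|^2g .
$$

Then $(\partial_s-\frac12\Delta)\{F'(u)g\}=F'(u)\mathcal Lg$. For $\theta\in\mathbb R^k$ write $\partial=\partial_t+\theta\cdot\nabla$ and $v=\nabla\partial u$. Differentiating the equation for $u$ gives $\mathcal Lu_t=0$ and

$$
-\mathcal L\,\partial^2u=\tfrac12\psi''(\partial u)^2\|\nabla u\|^2+2\psi'(\partial u)\,\nabla u\cdot v+\psi\|v\|^2 .
$$

Consider

$$
S(s,x,\theta)=F'(u)\big\{\partial^2u-\varepsilon(1+s)u_t\|\theta\|^2\big\}.
$$

At $s=0$ we have $u=(t-f)/\eta$, so semiconvexity gives $S(0,x,\theta)\le0$. Also $S(1,0,0)=F'(w)w''$.

Let $W$ be standard Brownian motion in $\mathbb R^k$. Along $(s,x)=(1-\tau,W(\tau))$, let $\theta(\tau)$ solve

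$$
\frac{d\theta}{d\tau}=-\psi'(\partial u)\,\nabla u+2Mv,\qquad\theta(0)=0 .
$$

Here $\psi'(\partial u)$ is the product of $\psi'(u)$ and $\partial u$, as above. The equation is affine in $\theta$ with bounded coefficients, so its solution is bounded and adapted. The gradient of $\partial^2u$ in $\theta$ is $2v$. By Itô's formula, the drift of $S(1-\tau,W(\tau),\theta(\tau))$ is $F'(u)$ times

$$
\begin{aligned}
&\tfrac12\psi''\,(\partial u)^2\|\nabla u\|^2\\
&+(\psi+4M)\|v\|^2-4M\varepsilon(1+s)u_t\,\theta\cdot v+\varepsilon u_t\|\theta\|^2\\
&+2\varepsilon(1+s)\,\psi'\,u_t\,\partial u\,(\partial u-u_t).
\end{aligned}
$$

The first line is nonnegative. Since $\psi+4M\ge2M$, completing the square bounds the second line below by

$$
\varepsilon u_t\|\theta\|^2\{1-2M\varepsilon(1+s)^2u_t\}.
$$

This is nonnegative by (A1) and $8M\varepsilon\le\eta$. The third line is at least $-\varepsilon u_t^3$, because $0\le\psi'\le1$ and $\partial u(\partial u-u_t)\ge-u_t^2/4$. The stochastic integral has a bounded integrand. Taking expectations and using $F'(u)u_t=U_t$ proves (A2).

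**Proof of (A3).** Let $\tilde F=F-F(-\infty)$. It is log-concave because $F'$ is, and $0<\tilde F<2$ by (3). Integrating $F''\le2MF'$ gives $F'\le2M\tilde F$. Since $2M\varepsilon/\eta\le1/4$, the function

$$
\log\tilde F\big((t-f(y))/\eta\big)-\|y\|^2/8
$$

is concave in $(y,t)$. Fix $0<s<1$ and put $\ell(x,t)=\log\{U(s,x,t)-F(-\infty)\}$. The quadratic form $\|y-x\|^2/(2s)+\|x\|^2/4-\|y\|^2/8$ is nonnegative. Prékopa's theorem therefore shows that $\ell-\|x\|^2/4$ is concave in $(x,t)$.

With $A=\frac12I-\nabla^2\ell$, this gives

$$
A\succeq0,\qquad \ell_{tt}\le0,\qquad\nabla\ell_t\nabla\ell_t^{\mathsf T}\preceq(-\ell_{tt})A .
$$

The function $\ell+\|x\|^2/(2s)$ is a logarithmic Laplace transform in $x$ and hence convex. Thus $A\preceq\frac3{2s}I$.

Let $\nu$ have density proportional to $\exp\{\ell-\|x\|^2/(2-2s)\}$. The Hessian of its potential is at least $A+\frac12I$, so the Brascamp–Lieb inequality yields

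$$
\operatorname{var}_\nu\ell_t\le\mathrm E_\nu\big[\nabla\ell_t^{\mathsf T}(A+\tfrac12I)^{-1}\nabla\ell_t\big]\le\frac3{3+s}\,\mathrm E_\nu(-\ell_{tt}).
$$

It follows that

$$
(\log\tilde P)''=\mathrm E_\nu\ell_{tt}+\operatorname{var}_\nu\ell_t\le-\frac s3\operatorname{var}_\nu\ell_t .
$$

Finally, $\mathrm E_\nu\ell_t=P'/\tilde P$ and $\mathrm E_s[U_t^2]\le2\tilde P\,\mathrm E_\nu[\ell_t^2]$. These relations give (A3).

**Conclusion.** By (A1) and (A2), $F'(w)w''\le\varepsilon\eta^{-2}P'=\varepsilon\eta^{-2}F'(w)w'$. This is (a).

For (b), suppose that $w''$ stays above a positive constant along a subsequence. The quantities $w$ and $w'$ are bounded, so (a) shows that $w''$, and hence $P''$, is bounded. Fix $0<s<1$. By (A3), $\mathrm E_s[U_t^2]=O(1)$.

Next we show that $u$ is bounded in probability under $\mathrm E_s$. Define $U^\circ$ as $U$ with $\Phi$ in place of $F$. For a unit vector $e$ and $0\le g\le1$, the Neyman–Pearson lemma gives $\mathrm E[(e\cdot\xi)g(\xi)]\le\phi(\Phi^{-1}(\mathrm Eg(\xi)))$. Hence $\Phi^{-1}(U^\circ)$ is $s^{-1/2}$-Lipschitz in $x$. By Gaussian concentration, its deviation from its median is bounded in probability. The medians are bounded because $\mathrm E_sU^\circ\to p\in(0,1)$. By (3), $u$ is bounded in probability as well.

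Therefore $\eta u_t=\eta U_t/F'(u)$ tends to zero in probability. It is at most one, so Cauchy–Schwarz gives $\mathrm E_s[U_t(\eta u_t)^2]\to0$. This expectation is at most $P'=O(1)$ for every $s$. Dominated convergence in (A2), with $\varepsilon=O(\eta^2)$, now gives $\limsup w''\le0$, a contradiction. ∎

## Appendix B. Proofs of Theorems 1 and 2

Let $K\in\mathcal K_i$ have nominal level $0<\alpha<1/2$. Separation by a half-space shows that $K$ contains the open ball of radius $z_\alpha$ about the origin. Its gauge $T(x)=\inf\{t>0:x\in tK\}$ is therefore convex and Lipschitz, and $K=\{T<1\}$. We use the dilation inequalities

$$
\gamma_r(tK)\ge1-i\,\bar\Phi(tz_{\alpha/i}),\qquad t\ge1. \tag{B1}
$$

For $i=1$ this is due to Landau and Shepp (1970). For $i=2$ it is the S-inequality of Latała and Oleszkiewicz (1999).

### B.1 The uniform upper bound

**Lemma 5.** *Let $r\to\infty$ along a sequence, and let $K=K_r\in\mathcal K_i$ have nominal level $\alpha=\alpha(K)$ and size $a=a(K)$. Suppose that $0<\alpha\le\bar\alpha<1/2$ and*

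$$
a\ge\alpha(1-C/r) \tag{B2}
$$

*for constants $\bar\alpha$ and $C\ge0$. Then there are numbers $D$, depending on $K$, such that*

$$
\liminf\frac D{D_i(\alpha)}\ge1,\qquad\limsup\frac{4r(a-\alpha)-3D}{\Lambda(\alpha)D^2}\le-1 .
$$

*Proof.* We may pass to subsequences, and so assume $\alpha\to\alpha_*\in[0,1/2)$. Then $\alpha\Lambda(\alpha)\to\lambda\in(0,1]$. Below, $N$ is a standard normal variable independent of everything else.

**Step 0: passage to the ball.** Let $\xi\sim\gamma_{r+2}$, $d=\|\xi\|/\sqrt r$ and $Y=(\xi_1,\dots,\xi_r)/d$. Then $Y$ is uniform in the ball of radius $\sqrt r$ and independent of $d$. The function $V(t)=\Pr\{T(Y)\le t\}$ is log-concave by Prékopa's theorem, and is positive for $t>0$. Let $D$ be its left derivative at 1, and put $\kappa=D/(V(1)\sqrt r)$. Log-concavity gives

$$
V(1+y/\sqrt r)\le V(1)e^{\kappa y},\qquad y\in\mathbb R. \tag{B3}
$$

In polar coordinates, $V(t)=rt^r\int_t^\infty\mu_r\{T\le x\}x^{-r-1}dx$. Differentiating from the left gives the first identity below, and independence gives the second:

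$$
a=1-V(1)+D/r,\qquad\gamma_r(tK)=\mathrm E\,V(t/d). \tag{B4}
$$

Since $rd^2\sim\chi^2_{r+2}$, we have $\mathrm Ed^{-2}=1$ and $\mathrm Ed^{-1}=1-1/(4r)+O(r^{-2})$. Thus $\zeta=\sqrt r(1/d-1)$ satisfies $\mathrm E\zeta^2\to1/2$. Its density at $x$ is proportional to $b^{-r-3}e^{-r/(2b^2)}$, where $b=1+x/\sqrt r>0$. By Taylor's and Stirling's formulas this density equals

$$
\pi^{-1/2}\exp\{-x^2+o(1)(1+x^2)\}\quad\text{uniformly for }|x|\le r^{1/3}. \tag{B5}
$$

In particular $\zeta\to N(0,1/2)$ in total variation.

Let $g(b)=b$ for $b\ge1/2$ and $g(b)=b^2+1/4$ for $0\le b\le1/2$. On $\mathbb R^{r+2}$, the function

$$
f(x)=T(x_1,\dots,x_r)-g(\|x\|/\sqrt r)
$$

is Lipschitz and $(2/r)$-semiconvex. For fixed $0<\delta<1/2$ and large $r$, Proposition 3 applies with

$$
\varepsilon=2/r,\qquad\eta=\delta/\sqrt r,\qquad M=r^{1/3}.
$$

When $d\ge1/2$ we have $f(\xi)=d\{T(Y)-1\}$, and the opposite event has exponentially small probability. By (3), uniformly in $y$,

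$$
P(y/\sqrt r)=\mathrm E\,V\Big(1+\frac{y+\delta N}{d\sqrt r}\Big)+O\big(e^{-r^{2/3}/2}\big). \tag{B6}
$$

**Step 1: $V$ is nearly constant on the scale $r^{-1/2}$.** We claim that

$$
1-V(1)\sim\alpha,\qquad h:=\frac D{\alpha\sqrt r}\to0. \tag{B7}
$$

Suppose first that $\alpha_*=0$. By (B3) and (B4),

$$
\alpha\ge\mathrm E\{1-V(1)e^{\kappa\zeta}\}_+ .
$$

Restricting to $\zeta\le-1$ shows that $1-V(1)$ and $\kappa$ are $O(\alpha)$. Pass to a subsequence along which $\{1-V(1)\}/\alpha\to v_*$ and $h\to h_*$. Equations (B2) and (B4) give $v_*\ge1$. Fatou's lemma gives $\mathrm E(v_*-h_*N/\sqrt2)_+\le1$. This expectation exceeds $v_*$ unless $h_*=0$. Hence $h_*=0$ and $v_*=1$.

Now suppose that $p=1-\alpha_*\in(1/2,1)$. By Helly's theorem we may assume that $V(1+y/\sqrt r)$ converges to a nondecreasing function $V_*(y)$ at its continuity points. By (B4), $\mathrm EV_*(N/\sqrt2)=p$. By (B6),

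$$
P(y/\sqrt r)\to V_\delta(y):=\mathrm EV_*(y+\delta N)\in(0,1).
$$

The increasing function $\omega(y)=w(y/\sqrt r)$ satisfies $\omega''\le2\delta^{-2}r^{-1/2}\omega'$ by Proposition 3(a). For $x>0$, integration gives

$$
\omega(y+x)+\omega(y-x)-2\omega(y)\le\frac{2x}{\delta^2\sqrt r}\{\omega(y+x)-\omega(y-x)\}\to0 .
$$

Hence $\Phi^{-1}\circ V_\delta$ is concave. Let $b_\delta+c_\delta y$ be its tangent at zero, and put $\tau^2=1/2-\delta^2$. Then

$$
p=\mathrm EV_\delta(\tau N)\le\Phi\Big(b_\delta\big/\sqrt{1+\tau^2c_\delta^2}\Big). \tag{B8}
$$

As $p>1/2$, it follows that $V_\delta(0)\ge p$. Letting $\delta\to0$ gives $V_*(0-)+V_*(0+)\ge2p$, so $V_*(0-)>0$. Applying (B3) at a small negative $y$ shows that $\kappa=O(1)$.

Now (B2) and (B4) give $\limsup V(1)\le p$, and (B3) gives $V_*(0+)\le p$. Thus $b_\delta\to\Phi^{-1}(p)$ as $\delta\to0$, and (B8) forces $c_\delta\to0$. The tangent bound then yields $V_*\le p$. Since its Gaussian average is $p$, we have $V_*\equiv p$. Therefore $V(1)\to p$, and (B3) at $y=-1$ gives $\kappa\to0$. This proves (B7).

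**Step 2: the lower bound on $D$.** Eventually $V(1)\ge1/2$. Use (B3) with $e^q\le1+q+q^2$ when the exponent $q$ is at most one, and $V\le1$ otherwise. This gives

$$
V(1+x)\le V(1)+Dx+2D^2x^2,\qquad x\in\mathbb R. \tag{B9}
$$

Take $t=1+r^{-1/2}$. By (B2), (B4), (B7) and (B9),

$$
\gamma_r(tK)-(1-\alpha)\le\{1+o(1)\}D/\sqrt r+C\alpha/r=o(\alpha).
$$

Write $z=z_{\alpha/i}$. By (B1), the left side is at least

$$
i\{\bar\Phi(z)-\bar\Phi(tz)\}\ge\alpha\{1-e^{-(t^2-1)z^2/2}\}.
$$

Hence $z^2=o(\sqrt r)$, and therefore $i\{\bar\Phi(z)-\bar\Phi(tz)\}\sim D_i(\alpha)/\sqrt r$. Since $D_i(\alpha)/\alpha\ge z^2\ge z_{\bar\alpha}^2>0$, we obtain $\liminf D/D_i(\alpha)\ge1$.

We record three consequences. The ratio $\alpha/D$ is bounded. It tends to zero if $\alpha_*=0$. Finally,

$$
\rho:=\frac{D^2}{\alpha r}=\alpha h^2\to0,\qquad\log(1/\rho)=o(\sqrt r). \tag{B10}
$$

**Step 3: the remainder.** Define

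$$
Q(y)=y^2+\rho^{-1}\big\{V(1)+Dy/\sqrt r-V(1+y/\sqrt r)\big\}.
$$

By (B9), $Q(y)\ge(1-2\alpha)y^2\ge0$. Also $Q(y)\le y^2+\rho^{-1}(1+|y|)$ for large $r$. Both $D/r$ and $\alpha/r$ are $O(\rho)$. From (B4) and the moments of $1/d$,

$$
a-\alpha=\frac{3D}{4r}-\rho\Big\{\mathrm EQ(\zeta)-\frac12+o(1)\Big\}. \tag{B11}
$$

By (B2), $\mathrm EQ(\zeta)=O(1)$. As $\rho\sim\Lambda(\alpha)D^2/(\lambda r)$, it remains to prove

$$
\liminf\mathrm EQ(\zeta)\ge\frac12+\frac\lambda4. \tag{B12}
$$

For fixed $0<\tau^2<1/2$ and $L<\infty$, we have

$$
\sup_{|y|\le L}\mathrm EQ\Big(\frac{y+\tau N}d\Big)=O(1),\qquad
\mathrm EQ\Big(\frac{\tau N}d\Big)\le\frac{\mathrm EQ(\zeta)}{\sqrt{2\tau^2}}+o(1). \tag{B13}
$$

To see this, discard the event that $|d-1|>r^{-1/8}$ or that the argument of $Q$ exceeds $r^{1/3}$ in absolute value. Its probability is $O(e^{-cr^{2/3}})$ for some $c>0$. By Cauchy–Schwarz, the upper bound on $Q$ and (B10), it contributes $o(1)$.

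Given $d$ with $|d-1|\le r^{-1/8}$, the argument is normal with bounded mean and variance $\tau^2+o(1)$. On $|x|\le r^{1/3}$, the ratio of its density to (B5) is bounded. When $y=0$, the ratio is at most $(2\tau^2)^{-1/2}+o(1)$. Since $Q\ge0$, (B13) follows.

**Step 4: the curvature.** Put $\bar Q(y)=\mathrm EQ((y+\delta N)/d)$. By (B6) and (B10),

$$
P(y/\sqrt r)=V(1)+\frac{Dy}{\sqrt r}\,\mathrm Ed^{-1}-\rho\{\bar Q(y)-y^2-\delta^2\}+o(\rho). \tag{B14}
$$

By (B13), $\bar Q$ is uniformly bounded on each compact interval. There $1-P(y/\sqrt r)\sim\alpha$ uniformly, so $w=\Phi^{-1}(P)$ and $\alpha w/\phi(w)\to\lambda$. Define

$$
P_1(y)=\frac{P'(y/\sqrt r)}D,\qquad P_2(y)=\frac{\alpha P''(y/\sqrt r)}{D^2}.
$$

Differentiating $P=\Phi(w)$ twice gives

$$
P_2=\frac{\alpha\,\phi(w)w''}{D^2}-\{\lambda+o(1)\}P_1^2 .
$$

By Proposition 3(a), the first term is at most $2\delta^{-2}(\alpha/D)P_1$. We claim that, uniformly on compact intervals,

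$$
P_2\le\lambda(1-2P_1)+o(1). \tag{B15}
$$

It is enough to check this along subsequences of an arbitrary bounded sequence of points $y$. There are three cases.

- If $P_1\to\infty$, the negative quadratic term dominates.
- If $P_1$ is bounded and $\alpha/D\to0$, the first term is at most $o(1)$.
- If $P_1$ is bounded and $\alpha/D$ stays away from zero, then $\alpha_*>0$ and $D$ is bounded above and away from zero. Proposition 3(b) applies, and again the first term is at most $o(1)$.

In the last two cases, $-P_1^2\le1-2P_1$ gives (B15).

Fix $y>0$ and integrate (B15) against $(y-|x|)_+\,dx$, a measure of mass $y^2$. By (B14) and $\rho=hD/\sqrt r$,

$$
\int(y-|x|)_+P_1(x)\,dx=\frac{\sqrt r}D\int_0^y\{P(x/\sqrt r)-P(-x/\sqrt r)\}\,dx=y^2+o(1),
$$

$$
\int(y-|x|)_+P_2(x)\,dx=2y^2+2\bar Q(0)-\bar Q(y)-\bar Q(-y)+o(1).
$$

Since $\bar Q(0)\ge0$, we obtain

$$
\liminf\{\bar Q(y)+\bar Q(-y)\}\ge(2+\lambda)y^2 .
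$$

Average over $y\sim N(0,1/2-2\delta^2)$. Fatou's lemma and (B13), with $\tau^2=1/2-\delta^2$, give

$$
\liminf\mathrm EQ(\zeta)\ge\sqrt{1-2\delta^2}\,\Big(1+\frac\lambda2\Big)\Big(\frac12-2\delta^2\Big).
$$

Letting $\delta\to0$ proves (B12). ∎

### B.2 Completion of the proofs

**Proof of Theorem 1.** If (i) fails, there are sets in dimensions $r\to\infty$ with $0<\alpha\le\bar\alpha$ and $a\ge\alpha$. Lemma 5 then gives

$$
3\ge\{1-o(1)\}\Lambda(\alpha)D_i(\alpha)\ge\{1-o(1)\}\Lambda(\bar\alpha)D_i(\bar\alpha).
$$

This contradicts $\bar\alpha<\alpha_i$.

For (ii), take $r_0$ from (i) with $i=1$ and $\bar\alpha=0.04$, and set $\alpha_0=\min\{0.04,\bar\Phi(\sqrt{r_0})\}$. If $\alpha(K)=0$, then $K=\mathbb R^r$. Otherwise (i) covers $r\ge r_0$. For $r<r_0$ we have $z_{\alpha(K)}>\sqrt r$, so $K$ contains the sphere. ∎

**Proof of Theorem 2.** We first verify (2). Fix $k$ and write $q=\|x\|^2$ for $x\in\mathbb R^k$. The $k$-dimensional marginal of $\mu_r$ has density proportional to $(1-q/r)_+^{(r-k-2)/2}$. Apply Taylor's formula for $q\le r^{1/8}$, and the bound $e^{-q/4}$ elsewhere. After normalisation, the marginal equals

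$$
\Big\{1-\frac{q^2-2(k+2)q+k(k+2)}{4r}\Big\}\gamma_k(dx)
$$

up to $o(1/r)$ in total variation. Differentiating $G(t)=\int_{K_0}t^ke^{-(t^2-1)q/2}\,d\gamma_k$ gives

$$
G''(1)+3G'(1)=\int_{K_0}\{q^2-2(k+2)q+k(k+2)\}\,d\gamma_k .
$$

This proves (2). A symmetric slab has $G(t)=2\Phi(tz_{\alpha/2})-1$, which yields the lower bound in (ii).

For (i), fix $b\ge0$ and take

$$
K_0=\{(x_1,x')\in\mathbb R\times\mathbb R^l:x_1+b\|x'\|/\sqrt l<t_l\},
$$

with $t_l$ chosen to give nominal level $\alpha$. Here $G(t)=\mathrm E\,\Phi(tt_l-b\chi_l/\sqrt l)$. As $l\to\infty$, we have $t_l\to z+b$, and

$$
G'(1)\to D=(z+b)\phi(z),\qquad G''(1)\to-\Lambda(\alpha)D^2 .
$$

Every $D\ge D_1(\alpha)$ arises in this way. Letting first $r$ and then $l$ tend to infinity in (2) gives

$$
\liminf r\{A_{1,r}(\alpha)-\alpha\}\ge\tfrac14\max_{D\ge D_1(\alpha)}D\{3-\Lambda(\alpha)D\}=c(\alpha).
$$

For the upper bounds, choose sets whose size is within $r^{-2}$ of $A_{i,r}(\alpha)$. By the lower bounds they satisfy (B2). Lemma 5 gives

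$$
\limsup r\{A_{i,r}(\alpha)-\alpha\}\le\tfrac14\max_{D\ge D_i(\alpha)}D\{3-\Lambda(\alpha)D\}.
$$

Finally, the median of $\chi_r^2$ is less than $r$. A centred open ball of Gaussian measure at most $1/2$ therefore misses the sphere, which proves the assertion for $\alpha\ge1/2$. ∎

## Appendix C. Proof of Corollary 4

Parts (i) and (ii) follow by applying Theorems 1 and 2 to the set (1), conditionally on $\mathcal H$.

For (iii), first let $B\to\infty$ with $J$ fixed. The Dvoretzky–Kiefer–Wolfowitz inequality, applied to each column, gives $\max_b|\hat m_b-m(e_b)|\to0$ in probability. It also shows that the empirical distribution function of $m(e_1),\dots,m(e_B)$ approaches $\Gamma$ in supremum norm. Both statements are uniform over designs. Since $\Gamma$ is $J$-Lipschitz, $\hat p_{\min}-p_\infty\to0$ in probability. Apply (ii) at levels slightly above $\alpha$.

For one column and fixed $B$, the test never rejects if $k=0$. Otherwise it rejects when fewer than $k$ simulated statistics reach the observed one. Given the data, their number is $\mathrm{Bin}(B,p_\infty)$. The rejection probability is thus $\Pr(p_\infty\le U_{(k)})$, where $U_{(k)}$ is the $k$th smallest of $B$ independent uniform variables, independent of the data. By (ii) and Fatou's lemma, its upper limit is at most

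$$
\mathrm EU_{(k)}+\Pr\{U_{(k)}\ge1/2\}=\frac k{B+1}+\Pr\{\mathrm{Bin}(B,1/2)<k\}.\qquad∎
$$
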